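# THE LAGUERRE VARIANCE AS THE EFFICIENCY BOUND FOR SUPERSMOOTH ENTIRE DENSITIES ON THE POSITIVE HALF LINE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hall found that a Laguerre series estimator with $m$ terms has integrated variance asymptotic to $(n\pi)^{-1}m^{1/2}\int x^{-1/2}f(x)dx$. We show that, for an explicit $m=m_n$, this expression is the exact local asymptotic minimax risk among all estimators. The assumption is that $f$ is the restriction to the half line of a function whose Fourier transform lies in a ball of $L^2(e^{2\omega(|\xi|)}d\xi)$, where $\omega(\xi)/\xi$ increases to infinity. On bounded intervals the bound is attained by a weighted Laguerre series, and by no translation invariant kernel estimator. We also find the exact asymptotic minimax risk for normal location mixtures truncated by $q$ coordinate constraints in $d$ dimensions, when the retained mass is bounded below. Its order is $n^{-1}(\log n)^{d/2+q/4}$.

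*Key words:* Asymptotic efficiency, boundary effect, density estimate, Laguerre series, truncated normal mixture, Wiener–Hopf factorization.

## 1. Introduction and summary

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $[0,\infty)$. For an estimator $\hat f_n$ write

$$\mathrm{MSE}_n(x;f)=\mathrm E[\hat f_n(x)-f(x)]^2,\qquad J_n(a,b;f)=\int_a^b\mathrm{MSE}_n(x;f)\,dx .$$

Hall [5] used the second criterion to compare kernel estimators with estimators based on Hermite and Laguerre functions. For densities with a few derivatives he ranked the Laguerre series below the even Hermite series. He showed that $m$ Laguerre terms contribute the integrated variance

$$(n\pi)^{-1}m^{1/2}\int_0^\infty x^{-1/2}f(x)\,dx, \tag{1.1}$$

whereas the Hermite variance carries no factor $x^{-1/2}$. Such comparisons leave open how much of the boundary effect is due to the estimator and how much is unavoidable. We settle this question for a large family of entire densities. For these, (1.1) is the efficiency bound of the problem itself.

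On the whole line much is known about very smooth densities. Ibragimov and Khasminskii [8] proved that the minimax integrated risk for densities with spectrum in $[-\sigma,\sigma]$ is asymptotic to $\sigma/n\pi$. Golubev and Levit [4] constructed efficient kernel estimators of densities analytic in a strip. For normal location mixtures the minimax rate is $n^{-1}(\log n)^{1/2}$ (Kim [9]), and $n^{-1}(\log n)^{d/2}$ in $d$ dimensions (Kim and Guntuboyina [10]).

Ibragimov [6], [7] studied entire functions and densities observed only on a bounded interval, where the typical rate is $\log n/(n\log\log n)$. On the half line, Comte and Genon-Catalot [1] obtained rates for classes defined by the decay of the Laguerre coefficients, and Ouimet [12] examined gamma kernels on Hölder classes. We know of no earlier determination of either the rate or the constant when a band-limited density or a normal mixture is truncated to a half line.

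In Section 2 we measure smoothness by a Fourier weight $e^{2\omega}$, with $\omega(\xi)/\xi$ increasing to infinity. This definition makes no reference to Laguerre functions. Nevertheless the local minimax risk is given by (1.1), with $m$ equal to

$$m_n=\pi^{-1}\int_0^\infty[\log n-2\omega(\xi)]_+\,d\xi . \tag{1.2}$$

Thus the weight enters through one number only. The boundary raises the order of the risk even at fixed points far from the origin. One estimator attains the bound for $J_n(0,\infty)$ for all these weights at once.

In Section 3 we show that the ordinary Laguerre series, with explicit weights depending on $\omega$, is efficient at each point and on each bounded interval. No translation invariant kernel estimator is efficient on any bounded interval. Section 4 gives the exact constant for truncated normal mixtures in any dimension. None of these results concerns the classes of finite smoothness treated in [5].

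The main tool is the factorization used in Wiener's theory of filtering [15]. The number (1.2) is a version of the Yovits–Jackson formula [16] for the error of a causal filter. The new analytic step is to show that the filters which arise here all have the same local limit as the Laguerre kernel. We pass from the diagonal of a kernel to the whole kernel by an $L^2$ comparison, in the spirit of Lubinsky [11]. The use of the van Trees inequality follows [3] and [4], and Section 4 uses the tensor construction of Smolyak [13].

## 2. Estimation by Wiener–Hopf factorization

Write $\tilde g(\xi)=\int e^{-i\xi y}g(y)dy$. Let $\omega:[0,\infty)\to[0,\infty]$ satisfy $\omega(0)=0$ and

$$\omega(\xi)/\xi\ \text{ is finite for small }\xi>0,\text{ is nondecreasing, and tends to }\infty . \tag{2.1}$$

For $g\in L^2(\mathbb R)$ put

$$\|g\|_\omega^2=(2\pi)^{-1}\int|\tilde g(\xi)|^2e^{2\omega(|\xi|)}d\xi ,$$

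with $0\cdot\infty=0$. A function of finite norm is entire, so we may identify it with its restriction to $[0,\infty)$.

Let $\mathcal F=\mathcal F(\omega,Q)$ be the set of such restrictions which are probability densities on $[0,\infty)$ and have norm less than $Q$. We assume that it is not empty. No condition is imposed at the origin. By the Cauchy–Schwarz inequality, $\mathcal F$ is uniformly bounded and uniformly Lipschitz. A neighbourhood of $f$ is a set $U=\{h\in\mathcal F:\|h-f\|_\omega<c\}$ with $c>0$.

**THEOREM 1.** *Assume* (2.1), *and define $m_n$ by* (1.2).

(i) *Let $f\in\mathcal F$ and let $U$ be a neighbourhood of $f$. For every sequence of estimators, every $x>0$ and all $0\le a<b\le\infty$,*

$$\liminf\ n\,m_n^{-1}\sup_{h\in U}\mathrm{MSE}_n(0;h)\ge f(0),$$

$$\liminf\ n\pi\,m_n^{-1/2}\sup_{h\in U}\mathrm{MSE}_n(x;h)\ge x^{-1/2}f(x),$$

$$\liminf\ n\pi\,m_n^{-1/2}\sup_{h\in U}J_n(a,b;h)\ge\int_a^b x^{-1/2}f(x)\,dx .$$

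(ii) *There is an estimator, depending on neither $\omega$ nor $Q$, such that uniformly on each class $\mathcal F(\omega,Q)$,*

$$J_n(0,\infty;f)\le(n\pi)^{-1}m_n^{1/2}\Big[\int_0^\infty x^{-1/2}f(x)\,dx+o(1)\Big].$$

It follows that

$$\inf_{\hat f_n}\sup_{f\in\mathcal F}J_n(0,\infty;f)\sim(n\pi)^{-1}m_n^{1/2}\sup_{f\in\mathcal F}\int_0^\infty x^{-1/2}f(x)\,dx .$$

For example, let $\omega=0$ on $[0,\sigma]$ and $\omega=\infty$ beyond. Then $m_n=\pi^{-1}\sigma\log n$, and the parametric rate of [8] is replaced by $n^{-1}(\log n)^{1/2}$. If $2\omega(\xi)=\xi^r$ with $r>1$, then

$$m_n=\frac{r}{\pi(r+1)}(\log n)^{1+1/r},$$

and the power of the logarithm in the risk rises from $1/r$ on the line to $(r+1)/2r$ on the half line.

**PROOF OF THEOREM 1.** Throughout the paper $t=\log n$, and $C$ denotes constants not depending on $n$. In Sections 2 and 3, $\|\cdot\|$ is the norm of $L^2(0,\infty)$. Put

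$$N(u)=\sup\{\xi:2\omega(\xi)\le u\},\qquad m^*(u)=\pi^{-1}\int_0^uN(v)\,dv,\qquad N=N(t).$$

Then $m_n=m^*(t)$. By (2.1), $N(u)$ is positive and nondecreasing for $u>0$, while $N(u)/u$ is nonincreasing and tends to zero. Hence

$$\frac{tN}{2\pi}\le m_n\le\frac{tN}{\pi},\qquad m^*(cu)\le c^2m^*(u)\quad(c\ge1),\qquad 2\omega(\xi)\ge\frac{t\xi}{N}\quad(\xi>N). \tag{2.2}$$

In particular $t=O(m_n)$, $m_n=o(t^2)$ and $N^2=o(m_n)$.

We call $\Theta$ a *filter of mass $m$ and radius $M$* if it has the following properties.

- It is holomorphic on $\{\operatorname{Re}s>0\}\cup\{|s|>M\}$ and real for $s>0$.
- $|\Theta(s)|\le1$ for $\operatorname{Re}s>0$, and $|\Theta(i\xi)|=1$ for $|\xi|>M$.
- For $|s|>M$ we have $\Theta(s)=\exp\{-\int(s-z)^{-1}\mu(dz)\}$, where $\mu$ is a positive measure of mass $m$ on $\{|z|\le M\}$.

The last property gives

$$|\log\Theta(s)|\le\frac{2m}{|s|},\qquad\Big|\frac{\Theta'(s)}{\Theta(s)}\Big|\le\frac{4m}{|s|^2}\qquad(|s|\ge2M). \tag{2.3}$$

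It also gives $\log\Theta(s)\sim-m/s$ and $\Theta'(s)/\Theta(s)\sim m/s^2$ as $M/|s|\to0$.

By the Paley–Wiener theorem, $1-\Theta$ is the Laplace transform of a real function $k\in L^2(0,\infty)$. Multiplication of Laplace transforms by $\Theta$ defines a contraction $V$ of $L^2(0,\infty)$, and

$$Vu(x)=u(x)-\int_0^xk(v)u(x-v)\,dv,\qquad V^*u(x)=u(x)-\int_0^\infty k(v)u(x+v)\,dv .$$

Put $T=I-VV^*$, so that $0\le T\le I$. Let $\kappa$ have Fourier transform $1-|\Theta(i\xi)|^2$, which lies in $[0,1]$ and vanishes for $|\xi|>M$. For almost all $y$,

$$\kappa(y)=k(|y|)-\int_0^\infty k(v)k(v+|y|)\,dv .$$

On multiplying out $VV^*$ we therefore find that $T$ has the continuous symmetric kernel

$$K(x,y)=\kappa(x-y)+\int_0^\infty k(x+v)k(y+v)\,dv , \tag{2.4}$$

and that $K(0,\cdot)=k$ almost everywhere.

Write $\rho(x,x')=K(x,x)+K(x',x')-2K(x,x')$. Apply the inequality $\|Tu\|^2\le\langle Tu,u\rangle$ to approximate point masses and their differences. Fatou's lemma gives

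$$\|K(x,\cdot)\|^2\le K(x,x),\qquad\|K(x,\cdot)-K(x',\cdot)\|^2\le\rho(x,x'). \tag{2.5}$$

The next two lemmas concern any sequence of filters with $m\to\infty$ and $M^2/m\to0$. Put $\beta(x)=\pi^{-1}x^{-1/2}$.

**LEMMA 1.** *We have $K(0,0)=m$, $|K(x,y)|\le m$ and $K(x,x)\le C[M+(m/x)^{1/2}]$. Moreover $m^{-1/2}K(x,x)\to\beta(x)$ uniformly on compact subsets of $(0,\infty)$.*

PROOF. For $p\ge0$ let

$$\nu(p)=(2\pi)^{-1}\int[1-|\Theta(p+i\xi)|^2]\,d\xi .$$

Integrating $\Theta'/\Theta$ from $i\xi$ to $p+i\xi$, we obtain

$$1-|\Theta(p+i\xi)|^2\le\frac{8pm}{\xi^2}\quad(|\xi|\ge2M),\qquad|\Theta(p+im^{1/2}u)|^2\to e^{-2p/u^2}\quad(u\ne0). \tag{2.6}$$

Therefore $\nu(p)\le C[M+(pm)^{1/2}]$. By dominated convergence,

$$m^{-1/2}\nu(p)\to(2\pi)^{-1}\int(1-e^{-2p/u^2})\,du=(2p/\pi)^{1/2}.$$

For a fixed filter, $1-\Theta(s)=m/s+O(|s|^{-2})$ at infinity. Closing the contour to the right gives $\int\operatorname{Re}[1-\Theta(p+i\xi)]d\xi=\pi m$ for $p>0$. Since $|1-\Theta|^2=2\operatorname{Re}(1-\Theta)-(1-|\Theta|^2)$, Parseval's equality yields

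$$\int_0^\infty e^{-2pv}k(v)^2dv=m-\nu(p).$$

Letting $p\to0$ we get $\|k\|^2=m-\kappa(0)$. By (2.4), then, $K(x,x)=m-\int_0^xk^2$. This is nonincreasing, and $|K(x,y)|\le m$ because $K$ is positive semidefinite. An integration by parts now gives the identity

$$2p\int_0^\infty e^{-2px}K(x,x)\,dx=\nu(p). \tag{2.7}$$

The choice $p=1/x$, with monotonicity, proves the upper bound for $K(x,x)$.

Finally, $2p\int_0^\infty e^{-2px}\beta(x)dx=(2p/\pi)^{1/2}$. By (2.7) and the continuity theorem for Laplace transforms ([2], Section XIII.1), the integral of $m^{-1/2}K(x,x)$ over any bounded interval converges to that of $\beta$. The functions are monotone and $\beta$ is continuous, so the convergence is pointwise and locally uniform. ∎

**LEMMA 2.** *Let $x_n\to x>0$. Put $\psi(u)=\sin(x^{-1/2}u)/\pi u$ and $\psi_n(y)=m^{1/4}\psi(m^{1/2}(y-x_n))$. Then*

$$\|m^{-1/4}K(x_n,\cdot)-\psi_n\|\to0 .$$

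*If also $x_n'-x_n=o(m^{-1/2})$, then $m^{-1/2}K(x_n,x_n')\to\beta(x)$.*

PROOF. The function $k_1(y)=(1-e^{-y})k(y)$, extended by zero, has Fourier transform $\Theta(1+i\xi)-\Theta(i\xi)$. This has modulus at most $2$, and by (2.3) at most $4m/\xi^2$ for $|\xi|\ge m^{1/2}$. Hence $\|k_1\|^2+\|k_1'\|^2=O(m^{3/2})$, and so $\int_{x/2}^\infty(k')^2=O(m^{3/2})$. Since $|\kappa''|\le M^3$, it follows from (2.4) that

$$\rho(y,y')\le Cm^{3/2}(y-y')^2\qquad(y,y'\ge x/2). \tag{2.8}$$

Together with Lemma 1 this proves the second assertion.

Let $u_n=\psi_n1_{(0,2x)}$, fix $p>0$, and put $v_n(y)=e^{py}u_n(y)$. For $y>0$,

$$e^{py}V^*u_n(y)=v_n(y)-\int_0^\infty e^{-pv}k(v)v_n(y+v)\,dv .$$

As $e^{py}\ge1$, we deduce that

$$\|V^*u_n\|^2\le(2\pi)^{-1}\int|\Theta(p+i\xi)|^2|\tilde v_n(\xi)|^2d\xi .$$

Now $v_n-e^{px}\psi_n\to0$ in $L^2(\mathbb R)$, and $\tilde\psi$ is the indicator of $|u|\le x^{-1/2}$. So by (2.6),

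$$\limsup\|V^*u_n\|^2\le(2\pi)^{-1}\int_{|u|<x^{-1/2}}e^{2p(x-u^{-2})}du .$$

The right side tends to zero as $p\to\infty$. Thus $\|Tu_n-u_n\|\to0$.

The functions $F_n(u)=m^{-1/4}(Tu_n)(x_n+m^{-1/2}u)$ therefore converge to $\psi$ in $L^2(-1,1)$. By (2.5) and (2.8) they are uniformly Lipschitz there. Consequently

$$\langle m^{-1/4}K(x_n,\cdot),u_n\rangle=F_n(0)\to\psi(0)=\beta(x).$$

Also $\|u_n\|^2\to\beta(x)$, and $\limsup m^{-1/2}\|K(x_n,\cdot)\|^2\le\beta(x)$ by (2.5) and Lemma 1. Expanding the square shows that $\|m^{-1/4}K(x_n,\cdot)-u_n\|\to0$. Since $\|u_n-\psi_n\|\to0$, the lemma follows. ∎

At the origin we have $\|k\|^2\sim m$ and $\int_c^\infty k^2\le K(c,c)=o(m)$ for each $c>0$. Hence, for bounded $h$ continuous at $x$ or at $0$ respectively,

$$m^{-1/2}\int_0^\infty K(x_n,y)^2h(y)\,dy\to\beta(x)h(x),\qquad m^{-1}\int_0^\infty K(0,y)^2h(y)\,dy\to h(0). \tag{2.9}$$

The convergence is uniform over bounded equicontinuous families of $h$. Because their squares concentrate at a point, $m^{-1/4}K(x_n,\cdot)$ and $m^{-1/2}K(0,\cdot)$ tend weakly to zero in $L^2$.

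We now choose the filters. Let $\Lambda\ge0$ be even and bounded, and vanish outside $[-M,M]$. Define

$$\Theta(s)=\exp\Big\{-\frac1{2\pi}\int\frac{\Lambda(\xi)}{s-i\xi}\,d\xi\Big\}. \tag{2.10}$$

In the right half plane $-\log|\Theta|^2$ is the Poisson integral of $\Lambda$. So $\Theta$ is a filter of mass $(2\pi)^{-1}\int\Lambda$, its reciprocal is bounded there, and $|\Theta(i\xi)|^2=e^{-\Lambda(\xi)}$ almost everywhere.

**LEMMA 3.** *Let $\Theta$ be given by* (2.10). *If $f$ is the restriction to $(0,\infty)$ of $g\in L^2(\mathbb R)$, then*

$$\|f-Tf\|^2\le(2\pi)^{-1}\int e^{-\Lambda}|\tilde g|^2 . \tag{2.11}$$

*For each $x\ge0$, $K(x,\cdot)$ is the restriction of a real function $G_x\in L^2(\mathbb R)$ such that $\tilde G_x=0$ where $\Lambda=0$, and*

$$(2\pi)^{-1}\int e^{-\Lambda}|\tilde G_x|^2\le m . \tag{2.12}$$

PROOF. The value $V^*f(x)$ involves $f$ only on $[x,\infty)$. So $V^*f$ is the restriction of the function with Fourier transform $\overline{\Theta(i\xi)}\tilde g(\xi)$. Since $f-Tf=VV^*f$, this proves (2.11).

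The operator $V$ is invertible, and $\|V^{-1}u\|^2=(2\pi)^{-1}\int e^\Lambda|\tilde u|^2$. Thus $(VV^*)^{-1}=I+W$, where $W$ has kernel $\lambda(x-y)$ and $\tilde\lambda=e^\Lambda-1$. It follows that $T=W-WT$, that is,

$$K(x,y)=\lambda(y-x)-\int_0^\infty\lambda(y-v)K(x,v)\,dv .$$

Both sides are continuous in $(x,y)$. Define $G_x(y)$ by the right side for all real $y$. Then $\tilde G_x=(e^\Lambda-1)A$, where

$$A(\xi)=e^{-i\xi x}-\int_0^\infty e^{-i\xi v}K(x,v)\,dv .$$

We have $e^{-\Lambda}|\tilde G_x|^2\le\tilde G_x\bar A$, and $(2\pi)^{-1}\int\tilde G_x\bar A=K(x,x)-\|K(x,\cdot)\|^2\le m$. ∎

**LEMMA 4.** *Let $f_1$ be a density on a subset of $\mathbb R^d$. Let $g_j$ be $n^{o(1)}$ functions on that set, with $\int g_j=0$ and $\max_j|g_j|\le n^{o(1)}f_1$. Let $0<\varepsilon<1/4$, $\tau=n^{-1/2+\varepsilon}$ and $f_\theta=f_1+\sum\theta_jg_j$, where $|\theta_j|\le\tau$. There is a prior for $\theta$ under which the Bayes mean square error of any estimator of $f_\theta(x)$ is at least*

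$$g_j(x)^2\Big/\Big\{[1+o(1)]\,n\int g_j^2/f_1+\pi^2n^{1-2\varepsilon}\Big\}$$

*for all $x$ and $j$, the $o(1)$ being uniform.*

PROOF. Uniformly in $\theta$ and the argument, $f_\theta/f_1\to1$. So $f_\theta$ is a density for large $n$, and the Fisher information of the sample for $\theta_j$ is $[1+o(1)]n\int g_j^2/f_1$. Give the $\theta_j$ independent priors with density $\tau^{-1}\cos^2(\pi\theta_j/2\tau)$, whose Fisher information is $\pi^2\tau^{-2}$.

The van Trees inequality [3] bounds the Bayes risk for an affine function of a scalar parameter below by the squared slope, divided by the sum of the mean sample information and the prior information. Apply it to $\theta_j$, conditionally on the other coordinates. ∎

*Proof of part* (i). Fix a small $\varepsilon>0$ with $\omega(\varepsilon)<\infty$. Choose a strictly positive Schwartz function $\chi$ with $\int_0^\infty\chi=1$ and with $\tilde\chi$ supported in $[-\varepsilon,\varepsilon]$. One is obtained by convolving a normal density with the square of a real Schwartz function of small spectrum, and normalizing. For small $\gamma>0$ the density $f_1=(1-\gamma)f+\gamma\chi$ lies in $U$.

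Take the filter (2.10) with

$$\Lambda(\xi)=[(1-4\varepsilon)t-2\omega(|\xi|+\varepsilon)]_+ .$$

It has radius $N$. Its mass is at least $m^*((1-4\varepsilon)t)-\varepsilon t/\pi$, so by (2.2) we have $(1-C\varepsilon)m_n\le m\le m_n$, with $C$ depending only on $\omega$. Thus Lemmas 1 and 2 apply.

Let $y_j=jt^{-2}$ for $0\le j\le t^3$, and put

$$g_j=\chi\,(G_{y_j}-\bar K_j),\qquad\bar K_j=\int_0^\infty\chi(y)K(y_j,y)\,dy .$$

Then $\int_0^\infty g_j=0$, and $|g_j|\le2m\chi\le2mf_1/\gamma$ on $[0,\infty)$.

If $\Lambda(\xi)>0$ and $|c|\le\varepsilon$, then $e^{2\omega(|\xi+c|)}\le n^{1-4\varepsilon}e^{-\Lambda(\xi)}$. By (2.12), the function $e^{icy}G_{y_j}(y)$ therefore has $\omega$-norm at most $m^{1/2}n^{1/2-2\varepsilon}$. Integrating against $\tilde\chi(c)$ we get

$$\|g_j\|_\omega\le Cm\,n^{1/2-2\varepsilon}.$$

So, in the notation of Lemma 4, $\sup_\theta\|f_\theta-f_1\|_\omega\to0$. All the $f_\theta$ lie in $U$ for large $n$.

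Let $x_n\to x>0$ and let $y_j$ be the grid point nearest to $x_n$. Weak convergence gives $\bar K_j=o(m^{1/4})$. The function $\chi^2/f_1$ is continuous, bounded and integrable on $[0,\infty)$. By Lemma 2 and (2.9), for bounded $h$ continuous at $x$,

$$m^{-1/2}g_j(x_n)\to\beta(x)\chi(x),\qquad m^{-1/2}\int_0^\infty\frac{g_j^2h}{f_1}\to\frac{\beta(x)\chi(x)^2h(x)}{f_1(x)} . \tag{2.13}$$

Lemma 4 now shows that the Bayes risk at $x$ is at least $[1+o(1)]n^{-1}m^{1/2}\beta(x)f_1(x)$. At $x=0$ take $j=0$. The second half of (2.9) gives in the same way the bound $[1+o(1)]n^{-1}mf_1(0)$.

The prior does not depend on $x$, so Fatou's lemma gives the corresponding bound for the integral over $(a,b)$. A supremum over $U$ is at least the Bayes risk. Part (i) follows on letting $\gamma\to0$ and then $\varepsilon\to0$.

*Proof of part* (ii). Each $\Lambda$ defines an estimator $\hat f_\Lambda(x)=n^{-1}\sum K(x,X_i)$, with mean $Tf$. If $\Lambda(\xi)\ge t-2\omega(|\xi|)$ for all $\xi$, then (2.5) and (2.11) give

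$$\mathrm E\|\hat f_\Lambda-f\|^2\le n^{-1}\int_0^\infty K(y,y)f(y)\,dy+n^{-1}Q^2 .$$

Suppose also that $m\sim m_n$ and $M^2/m\to0$. By Lemma 1, the ranges $y<c$ and $y>1/c$ contribute at most $Cc^{1/2}+o(1)$ to $m^{-1/2}\int K(y,y)f(y)dy$, uniformly on $\mathcal F$. On $[c,1/c]$ we have uniform convergence. So such an estimator satisfies the inequality in (ii).

It remains to select $\Lambda$ from the data. Let $R=\lceil\log t\rceil$, and consider all functions

$$\Lambda(\xi)=(t/R)\sum_{i=1}^R1\{|\xi|\le\xi_i\},$$

where the $\xi_i$ are multiples of $1/R$ in $(0,t]$. The logarithm of their number is $O(R^2)$. For a given $\omega$ and large $n$, one of them has $\xi_i$ equal to the least multiple of $1/R$ not below $N(it/R)$. It satisfies $\Lambda\ge t-2\omega$, has radius at most $N+1$, and has mass between $m_n$ and $m_n+t(N+1)/\pi R\sim m_n$. It thus meets all the conditions above.

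Set aside $n'=\lfloor n/R\rfloor$ observations. Compute every $\hat f_\Lambda$ from the other $n-n'\sim n$ observations, and clip its values to $[0,R]$. For large $n$ clipping cannot increase the error. Among the resulting functions $h$ choose the one, $\hat h$, which minimizes $\|h\|^2-(2/n')\sum h(X_i)$, the sum being over the reserved observations.

Condition on the first group of observations. Put $u=h-f$ and $Z(u)=(1/n')\sum u(X_i)-\int uf$. Up to a term free of $h$, the criterion equals $\|u\|^2-2Z(u)$. Since $|u|\le R$ and $\operatorname{var}u(X)\le R\|u\|^2$, Bernstein's inequality gives

$$\mathrm P\{2|Z(u)|>R^{-1}\|u\|^2+v\}\le2\exp(-n'v/12R^2),\qquad v>0 .$$

Hence $\zeta=\max_h[2|Z(u)|-R^{-1}\|u\|^2]_+$ has mean $O(R^5/n)=o(m_n^{1/2}/n)$. For every candidate $h$,

$$(1-R^{-1})\|\hat h-f\|^2\le(1+R^{-1})\|h-f\|^2+2\zeta .$$

Taking expectations completes the proof of Theorem 1. ∎

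## 3. Estimation by Laguerre series and by kernels

Let $l_j(x)=e^{-x/2}L_j(x)$, $j\ge0$, be the orthonormal Laguerre functions, and let $\hat a_j=n^{-1}\sum_il_j(X_i)$. We consider the estimator

$$\hat f_n(x)=\sum_{j\ge0}c_j\hat a_jl_j(x). \tag{3.1}$$

To define the weights put $\eta=(N/t)^{1/4}$ and $\delta=\eta^2N$, so that $\eta\to0$. Let $\Theta$ be the filter (2.10) with

$$\Lambda(\xi)=\big[(1+4\eta)t-2\omega\big((|\xi|-\eta N)_+\big)\big]_+ ,$$

and let

$$\sum_{j\ge0}c_jw^j=\frac{1-\Theta(s+\delta)}{1-w},\qquad w=w(s)=\frac{s-1/2}{s+1/2}. \tag{3.2}$$

The right side is holomorphic in $w$ on a neighbourhood of the closed unit disc. So for each $n$ the weights decay geometrically. Since $|l_j|\le1$, the series (3.1) converges uniformly.

**THEOREM 2.** *Assume* (2.1). *The weights* (3.2) *satisfy $\sum_j(c_j-1\{j<m_n\})^2=o(m_n)$. For each $x>0$ and $0\le a<b<\infty$, the estimator* (3.1) *satisfies, uniformly in $f\in\mathcal F$,*

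$$\mathrm{MSE}_n(0;f)=n^{-1}m_n[f(0)+o(1)],$$

$$\mathrm{MSE}_n(x;f)=(n\pi)^{-1}m_n^{1/2}[x^{-1/2}f(x)+o(1)],$$

$$J_n(a,b;f)=(n\pi)^{-1}m_n^{1/2}\Big[\int_a^bx^{-1/2}f(x)\,dx+o(1)\Big].$$

Thus one fixed orthogonal system, without rescaling, attains these bounds of Theorem 1 for every $\omega$ satisfying (2.1). The weights are close enough to a cutoff at $m_n$ to give the variance (1.1). Their departure from a cutoff is what makes the bias negligible. We do not assert efficiency of the unweighted series, nor of (3.1) when $b=\infty$.

Kernel estimators cannot reproduce the factor $x^{-1/2}$. They must pay throughout an interval the price appropriate to its left endpoint.

**THEOREM 3.** *Assume* (2.1). *Let $\hat f_n(x)=n^{-1}\sum H_n(x-X_i)$, where the $H_n$ are arbitrary nonrandom functions in $L^2(\mathbb R)$. If $U$ is a neighbourhood of $f\in\mathcal F$ and $0<a<b<\infty$, then*

$$\liminf\ n\pi\,m_n^{-1/2}\sup_{h\in U}J_n(a,b;h)\ge a^{-1/2}\int_a^bf(x)\,dx .$$

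*For $a=0$ the lower limit is infinite.*

An entire density cannot vanish on an interval, so this bound strictly exceeds the constant in Theorem 2. The theorem allows asymmetric kernels and kernels of infinite order. It does not cover kernels whose shape varies with $x$.

**PROOF OF THEOREM 2.** For large $n$ the filter has radius $M=2N$. By (2.2) its mass is

$$m=m^*((1+4\eta)t)+\pi^{-1}(1+4\eta)\eta Nt\sim m_n .$$

We treat the bias and the variance in two lemmas. Both use the formula

$$\int_0^\infty e^{-sy}l_j(y)\,dy=(1-w)w^j .$$

**LEMMA 5.** *Uniformly in $f\in\mathcal F$ and $0\le x\le b$, $[\mathrm E\hat f_n(x)-f(x)]^2=o(n^{-1})$.*

PROOF. Let $g$ be the entire extension of $f$. By Fourier inversion,

$$f(x)-\mathrm E\hat f_n(x)=(2\pi)^{-1}\int\tilde g(\xi)B(\xi)\,d\xi,\qquad B(\xi)=e^{-sx}-(1-w)\sum_jc_jw^jl_j(x),$$

where $s=-i\xi$ and $w=w(s)$. By the Cauchy–Schwarz inequality it suffices to prove that $\int|B(\xi)|^2e^{-2\omega(|\xi|)}d\xi=o(n^{-1})$, uniformly in $x\le b$.

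Expanding the exponential and using $L_j(x)=\sum_r\binom jr(-x)^r/r!$, we have

$$w^jl_j(x)=\frac1{2\pi i}\oint v^j\exp\Big\{-\frac x2-\frac{xw}{v-w}\Big\}\frac{dv}{v-w},$$

the integral being over a small circle about $w$. Multiply by $c_j$, sum by means of (3.2), and substitute $v=w(z)$. Since

$$\frac12+\frac w{v-w}=s+\frac{s^2-1/4}{z-s},\qquad\frac{1-w}{1-v}\,\frac{dv}{v-w}=\frac{dz}{z-s},$$

we obtain

$$B(\xi)=\frac{e^{-sx}}{2\pi i}\oint\Theta(z+\delta)\exp\Big\{\frac{x(\xi^2+1/4)}{z-s}\Big\}\frac{dz}{z-s}. \tag{3.3}$$

The contour may be any circle about $s$ on and inside which $\Theta(z+\delta)$ is holomorphic.

Suppose first that $|\xi|\le8N$, and use the radius $\delta/2$. On the circle, $z+\delta=p+i\zeta$ with $0<p\le3\delta/2$ and $|\zeta+\xi|\le\delta/2$. Within distance $\eta N/2$ of $\zeta$ we have $\Lambda\ge[(1+4\eta)t-2\omega(|\xi|)]_+$. The Poisson kernel at $p+i\zeta$ has mass at most $4p/\pi\eta N\le2\eta$ outside that range. Therefore, once $\eta\le1/8$,

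$$|\Theta(z+\delta)|^2e^{-2\omega(|\xi|)}\le e^{-(1-2\eta)(1+4\eta)t}\le e^{-(1+\eta)t}.$$

Since $N$ is bounded away from zero, the exponential factor in (3.3) has modulus at most $\exp(CN/\eta^2)=\exp(C\eta^2t)$. Hence for large $n$,

$$\int_{|\xi|\le8N}|B|^2e^{-2\omega}\le16N\,n^{-1}e^{-\eta t/2}=o(n^{-1}),$$

because $\eta t=N^{1/4}t^{3/4}$ and $N=o(t)$.

If $|\xi|>8N$, use the radius $|\xi|/2$. On the closed disc $|z+\delta|\ge|\xi|/2\ge2M$, so (2.2) and (2.3) give $|\log\Theta(z+\delta)|\le m/2N\le t/4$. The exponential factor is at most $e^{C|\xi|}$. By (2.2) and the fact that $t/N\to\infty$,

$$|B|^2e^{-2\omega}\le\exp(t/2+C|\xi|-t|\xi|/N)\le\exp(-t|\xi|/2N).$$

The integral of this over $|\xi|>8N$ is $o(n^{-4})$. ∎

Let $r=\lceil m_n\rceil$, and put

$$K^c(x,y)=\sum_jc_jl_j(x)l_j(y),\qquad D(x,y)=\sum_{j<r}l_j(x)l_j(y),\qquad d_j=c_j-1\{j<r\}.$$

**LEMMA 6.** *We have $\|K^c(0,\cdot)-D(0,\cdot)\|^2=\sum d_j^2=o(m)$, and*

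$$\sup_{0<x\le b}x^{1/2}\|K^c(x,\cdot)-D(x,\cdot)\|^2=o(m^{1/2}).$$

PROOF. The squared norm at $x$ equals $\sum d_j^2l_j(x)^2$, and $l_j(0)=1$. The function $\sum d_jl_j$ has Laplace transform $w(s)^r-\Theta(s+\delta)$. So

$$\sum d_j^2=\frac m{2\pi}\int|w(imu)^r-\Theta(\delta+imu)|^2du .$$

For $u\ne0$ both terms in the integrand converge to $e^{i/u}$. Both have modulus at most one, and both differ from one by at most $C/|u|$ when $|u|\ge1$. Dominated convergence gives $\sum d_j^2=o(m)$.

By (3.2), the numbers $1-c_0,\dots,1-c_i$ are the first Taylor coefficients in $w$ of $\Theta(s+\delta)(1+w+\dots+w^i)$. Since $|\Theta|\le1$, it follows that $\sum_{j\le i}(1-c_j)^2\le i+1$ for every $i$. For fixed $0<\varepsilon<1$, partial summation over $j<\varepsilon r$ now yields

$$\sum_jd_j^2(j+1)^{-1/2}\le C(\varepsilon r)^{1/2}+(\varepsilon r)^{-1/2}\sum_jd_j^2 .$$

As $\varepsilon$ is arbitrary, the left side is $o(m^{1/2})$. Finally $l_j(x)^2\le C[(j+1)x]^{-1/2}$ for $0<x\le b$ and all $j$ (Szegő [14], Theorem 7.6.4). ∎

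The function $w(s)^r$ is itself a filter of mass $r$ and radius $1/2$. Its measure $\mu$ is $r$ times Lebesgue measure on $[-1/2,1/2]$. Its operator $V$ sends $l_j$ to $l_{j+r}$, so the kernel of $I-VV^*$ is $D$. Thus (2.5), (2.9) and Lemma 1 apply to $D$. By Lemma 6, (2.9) holds for $K^c$ too, and $m^{-1/2}\|K^c(x,\cdot)\|^2\le Cx^{-1/2}$ on $(0,b]$.

By Lemma 5,

$$n\,\mathrm{MSE}_n(x;f)=\int_0^\infty K^c(x,y)^2f(y)\,dy+O(1)$$

uniformly in $f\in\mathcal F$ and $x\le b$. The pointwise assertions follow from (2.9), and the integrated one by dominated convergence. ∎

**PROOF OF THEOREM 3.** We use $f_1$, $g_j$, $\tau$ and $m$ from the proof of Theorem 1(i). We may pass to a subsequence along which the lower limit is attained, and assume that it is finite. Put

$$\mathcal Bg(x)=\int_0^\infty H_n(x-y)g(y)\,dy-g(x),\qquad v(x)=\int_0^\infty H_n(x-y)^2f_1(y)\,dy .$$

The bias operator $\mathcal B$ is linear, and both $f_1$ and $f_1+\tau g_j$ lie in $U$. Hence $\tau^2\int_a^b(\mathcal Bg_j)^2=O(m^{1/2}/n)$ uniformly in $j$, and so $\int_a^b\sum_j(\mathcal Bg_j)^2\to0$. Also

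$$\int_a^bv(x)\,dx\le nJ_n(a,b;f_1)+O(1)=O(m^{1/2}). \tag{3.4}$$

Fix $a'\in(a,b)$. By Markov's inequality there are points $x_n\in(a,a')$ at which $\max_j|\mathcal Bg_j(x_n)|\le1$ and $v(x_n)=O(m^{1/2})$. Along a further subsequence $x_n\to x\in[a,a']$. With $j$ as in (2.13),

$$\int_0^\infty H_n(x_n-y)g_j(y)\,dy\sim m^{1/2}\beta(x)\chi(x).$$

Fix a small $c>0$. By (2.13), the range $|y-x_n|>c$ contributes at most

$$v(x_n)^{1/2}\Big(\int_{|y-x_n|>c}g_j^2/f_1\Big)^{1/2}=o(m^{1/2}).$$

Moreover $\|g_j\|^2\sim m^{1/2}\beta(x)\chi(x)^2$. The Cauchy–Schwarz inequality on the remaining range therefore gives

$$\int_{-c}^cH_n^2\ge[1+o(1)]\,m^{1/2}\beta(a').$$

But $\int_a^bv\ge\int_{-c}^cH_n^2\cdot\int_{a+c}^{b-c}f_1$. Insert this in (3.4), and let $c\to0$, $a'\to a$, $\gamma\to0$ and $\varepsilon\to0$. This proves the first assertion. The second follows because $J_n(0,b;h)\ge J_n(a,b;h)$ for every $a>0$. ∎

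## 4. Estimation of truncated normal mixtures

Suppose that values from a normal mixture are recorded only when certain coordinates are positive. Let $\Omega=[0,\infty)^q\times\mathbb R^{d-q}$, where $d\ge1$ and $0\le q\le d$. Write $\varphi$ for the standard normal density in any dimension, and $\Phi$ for the univariate distribution function.

For $0<z<1$ let $\mathcal M(z)$ consist of the densities $f=Z^{-1}\varphi*\Pi$ on $\Omega$, where $\Pi$ is any probability distribution on $\mathbb R^d$ for which $Z=\int_\Omega\varphi*\Pi>z$. Equivalently, $f$ is a density on $\Omega$ obtained by convolving $\varphi$ with a positive measure of mass less than $1/z$.

**THEOREM 4.** *For fixed $d$, $q$ and $z$,*

$$\inf_{\hat f_n}\sup_{f\in\mathcal M(z)}\mathrm E\int_\Omega(\hat f_n-f)^2\sim C_{d,q}\,\frac{(\log n)^{d/2+q/4}}n\sup_{f\in\mathcal M(z)}\int_\Omega(x_1\cdots x_q)^{-1/2}f(x)\,dx,$$

*where*

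$$C_{d,q}=\pi^{-d}\Big(\frac2{3\pi}\Big)^{q/2}\frac{\Gamma(7/4)^q\,\Gamma(3/2)^{d-q}}{\Gamma(1+d/2+q/4)} .$$

*The last supremum is finite. When $q=1$ it equals $z^{-1}\int_0^\infty x^{-1/2}\varphi(x-\Phi^{-1}(z))\,dx$.*

The case $q=0$ recovers the rates of [9] and [10]. Each truncated coordinate costs a further factor $(\log n)^{1/4}$, however close $z$ is to one. For example, if $d=q=1$ and $z=1/2$, the minimax risk is asymptotic to

$$\frac{2^{1/4}\,\Gamma(1/4)}{3^{1/2}\pi^2}\,\frac{(\log n)^{3/4}}n .$$

When $d=q=1$, the class $\mathcal M(z)$ lies in some $\mathcal F(\omega,Q)$ with $2\omega(\xi)=\xi(\xi-1)_+$, for which $m_n\sim(2/3\pi)(\log n)^{3/2}$. So the estimator of Theorem 1(ii) attains this risk, and Theorem 2 applies as well.

**PROOF OF THEOREM 4.** For $u>0$ we define an operator $T_u$ in each coordinate. In a half line coordinate it is the operator of Section 2 with $\Lambda(\xi)=(u-\xi^2)_+$, so that $m=2u^{3/2}/3\pi$ and $M=u^{1/2}$. In a full line coordinate it is convolution with $\sin(u^{1/2}x)/\pi x$. Put $T_0=0$. In both cases, with the norm taken over the range of the coordinate,

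$$\|g-T_ug\|^2\le(2\pi)^{-1}\int e^{-(u-\xi^2)_+}|\tilde g(\xi)|^2d\xi . \tag{4.1}$$

Fix integers $R>d$ and $S\ge d$. Let $\Delta_j=T_{jt/R}-T_{(j-1)t/R}$, and let $\mathbf K$ be the kernel of

$$\mathbf T=\sum_{j_i\ge1,\ j_1+\dots+j_d\le S}\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d}.$$

We first find the local limit of $\mathbf K$. Let $x_n$ converge to an interior point $x$ of $\Omega$. For $i\le q$ put $\alpha_i=3/4$ and $b_i=(2/3\pi^3x_i)^{1/2}$. For $i>q$ put $\alpha_i=1/2$ and $b_i=1/\pi$. Write $\alpha=\sum\alpha_i=d/2+q/4$.

Magnify the $i$th coordinate about $x_n$ by $t^{\alpha_i}$, and divide the kernel by the same factor. By Lemma 2, or directly if $i>q$, the kernel of $T_{vt}$ then converges in $L^2$ to the function whose Fourier transform is the indicator of $|\xi|\le\pi b_iv^{\alpha_i}$. The terms of $\mathbf T$ thus correspond to disjoint sets of frequencies. Consequently the measure $t^{-\alpha}\mathbf K(x_n,y)^2dy$ concentrates at $x$, with limiting mass

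$$\sum_{j_i\ge1,\ \sum j_i\le S}\ \prod_{i=1}^db_i\Big[\Big(\frac{j_i}R\Big)^{\alpha_i}-\Big(\frac{j_i-1}R\Big)^{\alpha_i}\Big]=C(R,S)\,(x_1\cdots x_q)^{-1/2}, \tag{4.2}$$

say. By the second assertion of Lemma 2, $t^{-\alpha}\mathbf K(x_n,x)$ has the same limit if $x_n-x=O(t^{-2})$.

If $R\to\infty$ and $S/R\to1$, then $C(R,S)\to C_{d,q}$. This follows from Dirichlet's formula

$$\int_{v_i\ge0,\ \sum v_i\le1}\ \prod_id(v_i^{\alpha_i})=\prod_i\Gamma(1+\alpha_i)\Big/\Gamma(1+\alpha).$$

*Upper bound.* Take $S=R+d$ and $\hat f_n(x)=n^{-1}\sum\mathbf K(x,X_i)$. In this paragraph let $\Delta_{S+1}$ stand for $I-T_{St/R}$. Then $I-\mathbf T$ is the sum of the products $\bigotimes\Delta_{j_i}$ over $j\in\{1,\dots,S+1\}^d$ with $\sum j_i>S$. For each such product the numbers $u_i=(j_i-1)t/R$ have sum at least $(1+1/R)t$.

By (4.1), $\|\Delta_{j_i}g\|^2$ is at most four times the right side of (4.1) with $u=u_i$. Apply this in one coordinate at a time to $g=Z^{-1}\varphi*\Pi$, for which $|\tilde g(\xi)|^2\le z^{-2}e^{-|\xi|^2}$. The squared norm of each term is at most

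$$C\prod_i\int e^{-\max(u_i,\xi^2)}d\xi\le Ct^{d/2}n^{-1-1/R}.$$

So the integrated squared bias is $o(n^{-1})$.

The integrated variance is at most $n^{-1}\int_\Omega f(y)\|\mathbf K(y,\cdot)\|^2dy$. The function $t^{-\alpha}\|\mathbf K(y,\cdot)\|^2$ depends only on $y_1,\dots,y_q$. It converges to (4.2), with $y$ in place of $x$, uniformly on compact subsets of $(0,\infty)^q$. By Lemma 1 it is at most $C\prod_{i\le q}(t^{-1/4}+y_i^{-1/2})$.

Each factor in this product is at most $2+y_i^{-1/2}1\{y_i<1\}$, and every marginal density of $f$ is bounded by $1/z$. So the supremum in the theorem is finite. For the same reasons, the region where some $y_i$ with $i\le q$ lies outside $[c,1/c]$ contributes at most $Cc^{1/2}+o(1)$, uniformly in $f$. This proves the upper bound with the constant $C(R,R+d)$. Now let $R\to\infty$.

*Lower bound.* Take $S=R-1$ and $\varepsilon=1/(4R)$. Let $\chi(y)=\prod\chi_i(y_i)$ be a product of positive Schwartz functions with spectra in $[-1,1]$, normalized so that $\int_\Omega\chi=1$. Put $P(y)=\prod(1+y_i^2)^{-1}$. Given $f\in\mathcal M(z)$, let

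$$f_1=(1-\gamma)f+\gamma\,(\varphi*P)\Big/\int_\Omega\varphi*P .$$

For small $\gamma>0$ this lies in $\mathcal M(z)$, and $\chi\le Cf_1$ on $\Omega$.

Let $y^{(j)}$ run through the points of $\Omega\cap[-t,t]^d$ whose coordinates are multiples of $t^{-2}$. Put

$$g_j=\chi\,[\mathbf K(y^{(j)},\cdot)-\bar K_j],$$

with the constant $\bar K_j$ chosen so that $\int_\Omega g_j=0$. As $|\mathbf K|$ is bounded by a power of $t$, Lemma 4 applies. We must check that the densities $f_\theta$ are mixtures with positive mixing measures.

By Lemma 3, or directly for full line coordinates, $\mathbf K(y^{(j)},\cdot)$ is the restriction of a signed sum of a bounded number of products $\prod G_i(y_i)$. Here $\tilde G_i$ is supported in $|\xi|\le t^{1/2}$, and

$$\int|\tilde G_i(\xi)|^2e^{\xi^2}d\xi\le Ct^{3/2}e^{u_i},\qquad\sum_iu_i\le(1-4\varepsilon)t .$$

We have $\chi_iG_i=\varphi*h_i$, where $\tilde h_i=(2\pi)^{-1}e^{\xi^2/2}(\tilde\chi_i*\tilde G_i)$. This transform is smooth and supported in $|\xi|\le t^{1/2}+1$. On that range a shift of $\xi$ by at most one changes $e^{\xi^2/2}$ by a factor $n^{o(1)}$. Letting derivatives of the convolution fall on $\tilde\chi_i$, we see that $\tilde h_i$ and its second derivative have $L^1$ norms at most $n^{o(1)}e^{u_i/2}$. Hence

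$$|h_i(y)|\le n^{o(1)}e^{u_i/2}(1+y^2)^{-1}.$$

The function $\chi$ is itself the convolution of $\varphi$ with a Schwartz function. Thus each $g_j$ is the restriction of some $\varphi*h$ with $|h|\le n^{1/2-2\varepsilon+o(1)}P$. The mixing measure of $f_\theta$ therefore differs from that of $f_1$ by a signed density which is $o(1)P$, uniformly in $\theta$. For large $n$ it is positive and has mass less than $1/z$, so that $f_\theta\in\mathcal M(z)$.

Let $x$ be interior to $\Omega$, let $y^{(j)}$ be the nearest grid point, and write $\ell(x)$ for (4.2). As in (2.13), $\bar K_j=o(t^{\alpha/2})$, and

$$t^{-\alpha}g_j(x)\to\ell(x)\chi(x),\qquad t^{-\alpha}\int_\Omega g_j^2/f_1\to\ell(x)\chi(x)^2/f_1(x).$$

By Lemma 4 and Fatou's lemma, the minimax risk is at least $[1+o(1)]n^{-1}t^\alpha\int_\Omega\ell f_1$. Let $\gamma\to0$ and $R\to\infty$, and take the supremum over $f$.

*The supremum when $q=1$.* Put $A(v)=\int_0^\infty x^{-1/2}\varphi(x-v)\,dx$. An integration by parts gives

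$$\frac{A'(v)}{\Phi'(v)}=\frac12\int_0^\infty x^{-3/2}\big(1-e^{vx-x^2/2}\big)\,dx,$$

which decreases in $v$. So $A\circ\Phi^{-1}$ is concave and positive on $(0,1)$, and $A(\Phi^{-1}(Z))/Z$ is nonincreasing in $Z$.

Let $\Pi_1$ be the first marginal of $\Pi$. Then $Z=\int\Phi\,d\Pi_1$, and by Jensen's inequality

$$\int_\Omega x_1^{-1/2}f(x)\,dx=Z^{-1}\int A\,d\Pi_1\le\frac{A(\Phi^{-1}(Z))}Z\le\frac{A(\Phi^{-1}(z))}z .$$

Point masses whose first coordinate decreases to $\Phi^{-1}(z)$ approach equality. This completes the proof of Theorem 4. ∎
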